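# Exact uniqueness conditions and equilibrium seeking without inter-swarm communication for USV swarm confrontation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the constrained coalition game of Yuwen et al. for unmanned surface vehicle (USV) swarm confrontation without assuming monotonicity. Each swarm's cost is assumed strictly convex in its own action, and the members of a formation share their evasion and formation weights. For swarms with at least two defenders each, two explicit conditions are shown to be necessary and sufficient for the Nash equilibrium (NE) to be unique for all battlefields, command centers, formation offsets, and strictly feasible supply limits. The first bounds mutual evasion. The second excludes a luring loop, in which retreating intruders make their pursuers consume supply. With equal weights inside each formation, the second condition always holds for one-to-one assignments, but it fails when one intruder is double-teamed and the pursuit weights are large. A distributed strategy is then developed in which no message passes between the swarms. Each swarm senses the opposing centroid and its assigned intruders, and selects its gains from its own data. Whether or not the NE is unique, fully actuated USVs with unknown hydrodynamic parameters and bounded disturbances converge to an NE along paths of finite length.

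## I. Introduction

Swarm confrontation couples the tasks of two opposing teams of vessels. In the model of Yuwen, Zhou, Luan, Wen, and Huang [1], intruders approach the opposing command center while evading the opposing swarm, and defenders pursue assigned intruders. All members of a swarm draw on one supply allowance. The resulting coalition game, in the sense of [2], was shown in [1] to be strongly monotone under linear matrix inequalities (LMIs) in the task weights. Its NE is then unique and can be sought over a communication graph that joins both swarms. However, adversaries cannot be expected to coordinate their weights or to relay each other's estimates. This raises two questions: what can make the outcome of the confrontation ambiguous, and can the swarms still reach an equilibrium when it is?

Uniqueness is commonly established through diagonal strict concavity [3] or P-function conditions [4]. These conditions are sufficient only, and their coordinatewise form requires a rectangular feasible set, which excludes supply lines. Robinson's coherent orientation condition [5] characterizes well-posedness of an affine variational inequality for all linear terms through one determinant for each face of the feasible set. The determinant argument below follows this idea. The geometric data of the confrontation do not generate all linear terms, however, so necessity requires a separate construction.

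Coalition NE seeking algorithms such as [1], [6], [7] rely on strong monotonicity and on communication between coalitions. In general games, uncoupled dynamics of the kind studied in [8] cannot guarantee convergence. Ghosh [9] recently proved that continuous best-response dynamics converge for two players with scalar actions and continuous best responses, and that they can cycle once one action is two-dimensional. Bounded solutions of planar competitive systems converge [10], and generic convergence persists under singular perturbations of smooth strongly monotone systems [11]. The confrontation game has high-dimensional actions and combines pursuit with evasion. Indeed, its equilibria can be unstable for both gradient play and best-response dynamics.

The approach of this paper is to reduce the game along each coordinate axis to a planar competitive system, for arbitrary swarm sizes. Under strict convexity of each swarm's own problem and common evasion and formation weights within each formation, this gives three results.

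1. An evasion condition and a luring condition are shown to guarantee uniqueness in every scenario. Both are necessary when each swarm has at least two defenders. In this setting, they replace the sufficient LMIs of [1] by an exact criterion.
2. For equal weights inside each formation, the luring condition is shown to hold for all weights if and only if no intruder is assigned two defenders. Supply lines can thus create multiple NEs at arbitrarily small evasion weights.
3. A distributed robust strategy is shown to reach an NE with finite travel, including when there are many NEs. Unlike [1], [6], [7], it needs neither monotonicity nor inter-swarm communication, and no gain depends on the opposing weights. It uses sensing of opposing vessels instead.

Section II collects preliminary tools, and Section III recalls the model. Section IV gives the reduction and the uniqueness criterion. Section V presents the strategy and its convergence proof. Examples and conclusions follow in Sections VI and VII.

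*Notations.* The red and blue swarms have indices $1$ and $2$, and $k=3-i$ always denotes the opponent of swarm $i$. The symbols $\|\cdot\|$ and $\|\cdot\|_1$ denote the Euclidean norm and the $1$-norm, and $\mathbf 1$ is the all-ones vector. The difference between two values of a quantity $y$ is written $\delta y$. The letter $C$ denotes a positive constant that may change between occurrences.

## II. Preliminaries

### A. Graphs and Projections

The members of swarm $i$ communicate over an undirected connected graph with neighbor sets $\mathcal N_{ij}$ and Laplacian $\mathcal L_i$. Its second smallest eigenvalue is $\lambda_2(\mathcal L_i)>0$.

The projection $\mathcal P_I$ onto a closed interval $I$ is nondecreasing and nonexpansive. Hence, for any two arguments,
$$\delta\mathcal P_I(y)=\theta\,\delta y\quad\text{for some }\theta\in[0,1].\tag{1}$$

### B. Euler-Lagrange Systems

In the inertial frame, the fully actuated USV model of [1] is
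$$E(q)\ddot q+\mathcal C(q,\dot q)\dot q+D(q)\dot q=\tau+\varpi(t),\qquad q\in\mathbb R^3.\tag{2}$$
The matrix $E$ is symmetric, bounded, and uniformly positive definite, $\dot E-2\mathcal C$ is skew-symmetric, and $D+D^\top\succeq0$. Moreover, $Ey+(\mathcal C+D)y'=\Upsilon(q,\dot q,y,y')\Theta$ for a known continuous regressor $\Upsilon$ and an unknown constant $\Theta$. The disturbance is measurable and satisfies $\|\varpi\|\le\bar\varpi$ for an unknown $\bar\varpi$.

Given a $C^2$ reference $\eta$, let $\varrho=\dot\eta-(q-\eta)$ and $e=\dot q-\varrho$. The tracking law of [1] is
$$\tau=-\gamma e+\Upsilon(q,\dot q,\dot\varrho,\varrho)\hat\Theta-\hat\varpi\operatorname{sgn}(e),\qquad \dot{\hat\Theta}=-\Upsilon^\top e,\qquad \dot{\hat\varpi}=\|e\|_1.\tag{3}$$
The Lyapunov argument used there also gives integrability of the tracking error.

**Lemma 1.** *Let $\gamma>0$. Along any Filippov solution of (2)–(3), the estimates are bounded, and $q-\eta$ and $\dot q-\dot\eta$ are bounded and integrable on the interval of existence.*

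*Proof.* The function $W=\frac12\big(e^\top Ee+\|\hat\Theta-\Theta\|^2+(\hat\varpi-\bar\varpi)^2\big)$ satisfies
$$\dot W\le-\gamma\|e\|^2+e^\top\varpi-\bar\varpi\|e\|_1\le0$$
almost everywhere. Thus $e$, $\hat\Theta$, and $\hat\varpi$ are bounded. Since $\dot{\hat\varpi}=\|e\|_1$, the signal $e$ is integrable. The claim follows from $\frac{d}{dt}(q-\eta)=-(q-\eta)+e$. ∎

### C. Planar Competitive Systems

The next lemma is a quantitative counterpart of planar convergence [10]. Potentials for games with monotone best replies appear in [12]. The potential constructed here has slopes bounded both above and away from zero, which makes the estimate robust.

**Lemma 2.** *Let $r_1,r_2:\mathbb R\to\mathbb R$ be bounded, nonincreasing, and $L$-Lipschitz. Let $\omega:[0,\infty)\to\mathbb R^2$ be locally absolutely continuous with $\dot\omega=\upsilon+\varsigma$, where $\varsigma$ is locally integrable. Suppose that, almost everywhere, each $\upsilon_i$ is zero or has the strict sign of $r_i(\omega_k)-\omega_i$. Then, for a constant $C$ independent of $t$,*
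$$\int_0^t\|\dot\omega\|_1\le C\Big(1+\int_0^t\|\varsigma\|_1\Big).\tag{4}$$

*Proof.* After the sign of $\omega_2$ is reversed, both $r_i$ may be assumed nondecreasing. For $s\in\mathbb R$, let $h_i(s)$ be the unique solution of $h=r_i(s-h)$. The function $h_i$ is bounded, and its difference quotients lie in $[0,L/(1+L)]$.

Put $s=\omega_1+\omega_2$ and $e_i=h_i(s)-\omega_i$. Since $h\mapsto r_i(s-h)-h$ is strictly decreasing, $e_i$ has the sign of $r_i(\omega_k)-\omega_i$. Furthermore, $e_1+e_2=H(s)$, where $H(s)=h_1(s)+h_2(s)-s$. Define
$$\Psi(\omega)=(1+L)\big(|e_1|+|e_2|-|e_1+e_2|\big)-\int_0^s\operatorname{sgn}H(s')\,ds'.$$
This function is Lipschitz. It is bounded below because $\operatorname{sgn}H(s)=-\operatorname{sgn}s$ for large $|s|$.

Fix $\omega_k$ and increase $\omega_i$ in the region $e_i>0$. Then $e_i$ decreases at rate at least $1/(1+L)$, and $e_k$ does not decrease. The first term of $\Psi$ equals $2(1+L)\min\{e_i,\max\{-e_k,0\}\}$ and is therefore nonincreasing. Hence $\partial_i\Psi\le-1$ almost everywhere on $\{H>0\}$. On $\{H\le0\}$, the first term equals $2(1+L)e_i$, so $\partial_i\Psi\le-2+1=-1$ almost everywhere there as well. By symmetry, $\partial_i\Psi\ge1$ almost everywhere on each such line in the region $e_i<0$.

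Changing the two coordinates successively now gives $\Psi(\omega+\varepsilon\upsilon)\le\Psi(\omega)-\varepsilon\|\upsilon\|_1$ for small $\varepsilon>0$. Since $\Psi$ is Lipschitz,
$$\tfrac{d}{dt}\Psi(\omega)\le-\|\upsilon\|_1+C\|\varsigma\|_1\le-\|\dot\omega\|_1+(C+1)\|\varsigma\|_1$$
almost everywhere. Integration proves (4). ∎

## III. USV Swarm Confrontation Model

### A. Objectives and Constraints

Swarm $i$ consists of nonempty formations $\mathbb V_i^{\rm iv}$ of intruders and $\mathbb V_i^{\rm df}$ of defenders, of sizes $m_i^{\rm iv}$ and $m_i^{\rm df}$. Their union $\mathbb V_i$ has $m_i$ members, and $n=m_1+m_2$. The assignment $\sigma_i:\mathbb V_i^{\rm df}\to\mathbb V_k^{\rm iv}$ is fixed. Each USV has dynamics (2), with $q_{ij}$ consisting of the position $x_{ij}\in\mathbb R^2$ and the heading $\phi_{ij}\in\mathbb R$.

Let $T_i$ be the command center of swarm $i$, let $\bar x_i^{\rm iv}$ and $\bar x_i^{\rm df}$ be its formation centroids, and let $\Delta_{ij}$ be the formation offsets. Following [1], the costs of intruders and defenders are, respectively,
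$$J_{ij}=l_{ij1}\|x_{ij}-T_k\|^2-\epsilon_i\sum_{l\in\mathbb V_k}\|x_{ij}-x_{kl}\|^2+l_{ij3}(\phi_{ij}-\tilde\phi_{ij})^2+f_i^{\rm iv}\|x_{ij}-\bar x_i^{\rm iv}-\Delta_{ij}\|^2,$$
$$\begin{aligned}J_{ij}={}&l_{ij1}\big\|x_{ij}-\tfrac12(x_{k\sigma_i(j)}+T_i)\big\|^2+l_{ij2}\|x_{ij}-x_{k\sigma_i(j)}\|^2+l_{ij3}(\phi_{ij}-\phi_{k\sigma_i(j)}-\pi)^2\\&+f_i^{\rm df}\|x_{ij}-\bar x_i^{\rm df}-\Delta_{ij}\|^2+l_{ij5}\|\bar x_i^{\rm df}-T_i\|^2.\end{aligned}$$
The weights $\epsilon_i$, $f_i^{\rm iv}$ and $f_i^{\rm df}$, and $l_{ij2}$ are called the evasion, formation, and pursuit weights.

All positions are constrained to $[X_{\min},X_{\max}]\times[Y_{\min},Y_{\max}]$, a rectangle with nonempty interior. With $S_i$ denoting the sum of the horizontal coordinates of swarm $i$, the supply line constraints are
$$S_1\le g_1,\quad S_2\ge g_2,\qquad\text{where } g_1>m_1X_{\min},\quad g_2<m_2X_{\max}.\tag{5}$$
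The last two inequalities are the strict feasibility assumption of [1].

### B. Coalition Game Formulation

Swarm $i$ minimizes $J_i=m_i^{-1}\sum_jJ_{ij}$ over its feasible set. An NE is a feasible profile at which both swarms solve their problems. A *scenario* is any choice of the rectangle, the points $T_i$, the offsets $\Delta_{ij}$, the headings $\tilde\phi_{ij}$, and limits $g_i$ as in (5). No further restriction is placed on the command centers or offsets.

**Assumption 1.** All weights are positive. The evasion and formation weights are common within each formation, as displayed above. Each $J_i$ is strictly convex in the actions of swarm $i$.

**Remark 1.** The convexity requirement involves only the weights of one swarm and is implied by the LMIs of [1]. The requirement of common evasion and formation weights is an additional restriction, which the example in [1] satisfies. All other weights may differ between vessels.

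## IV. Nash Equilibrium Analysis

### A. Reduction to Two Variables

The game separates into a heading game and one game for each axis. The heading game has the unique NE $\phi_{ij}=\tilde\phi_{ij}$ for intruders and $\phi_{ij}=\tilde\phi_{k\sigma_i(j)}+\pi$ for defenders.

Fix an axis with feasible interval $I$. From now on, $x_{ij}$, $T_i$, and $\Delta_{ij}$ denote coordinates on this axis. Let $U_i$ and $V_i$ be the coordinate sums of the intruders and defenders of swarm $i$, and let $S_i=U_i+V_i$. The scaled gradients $F_{ij}=\frac{m_i}{2}\partial J_i/\partial x_{ij}$ are
$$F_{ij}=\begin{cases}\Lambda_{ij}x_{ij}+\psi_i^{\rm iv}U_i+\epsilon_iS_k-b_{ij},&j\in\mathbb V_i^{\rm iv},\\ \Lambda_{ij}x_{ij}+\psi_i^{\rm df}V_i-c_{ij}x_{k\sigma_i(j)}-b_{ij},&j\in\mathbb V_i^{\rm df}.\end{cases}\tag{6}$$
Here $c_{ij}=l_{ij1}/2+l_{ij2}$. With a bar denoting the average over the formation, the other coefficients are as follows.

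| Formation $s$ | $\Lambda_{ij}$ | $\psi_i^s$ | $b_{ij}$ |
|---|---|---|---|
| iv | $l_{ij1}-m_k\epsilon_i+f_i^{\rm iv}$ | $-f_i^{\rm iv}/m_i^{\rm iv}$ | $l_{ij1}T_k+f_i^{\rm iv}(\Delta_{ij}-\bar\Delta_i^{\rm iv})$ |
| df | $l_{ij1}+l_{ij2}+f_i^{\rm df}$ | $(\bar l_{i5}-f_i^{\rm df})/m_i^{\rm df}$ | $(l_{ij1}/2+\bar l_{i5})T_i+f_i^{\rm df}(\Delta_{ij}-\bar\Delta_i^{\rm df})$ |

Let $A_i^s=\operatorname{diag}\{\Lambda_{ij}:j\in\mathbb V_i^s\}+\psi_i^s\mathbf 1\mathbf 1^\top$. Assumption 1 gives $A_i^s\succ0$ and $\Lambda_{ij}>0$. For $\theta=(\theta_{ij})\in[0,1]^n$, put
$$Z_i^s(\theta)=1+\psi_i^s\sum_{j\in\mathbb V_i^s}\frac{\theta_{ij}}{\Lambda_{ij}}.$$
This quantity lies between $1$ and $Z_i^s(\mathbf 1)=\det A_i^s/\prod_{j\in\mathbb V_i^s}\Lambda_{ij}>0$. Hence the functions
$$a_i=\frac1{Z_i^{\rm iv}}\sum_{j\in\mathbb V_i^{\rm iv}}\frac{\theta_{ij}}{\Lambda_{ij}},\qquad d_i=\frac1{Z_i^{\rm df}}\sum_{j\in\mathbb V_i^{\rm df}}\frac{\theta_{ij}}{\Lambda_{ij}},\qquad p_i=\frac1{Z_i^{\rm df}Z_k^{\rm iv}}\sum_{j\in\mathbb V_i^{\rm df}}\frac{c_{ij}\theta_{ij}\theta_{k\sigma_i(j)}}{\Lambda_{ij}\Lambda_{k\sigma_i(j)}}\tag{7}$$
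are nonnegative and bounded in $\theta$, and $p_i\le Cd_i$.

On the horizontal axis, let $K_1=[0,\infty)$ and $K_2=(-\infty,0]$. On the vertical axis, let $K_i=\{0\}$ and $g_i=0$. By the Karush-Kuhn-Tucker (KKT) conditions, $x\in I^n$ is an NE if and only if there are supply multipliers $\mu_1,\mu_2$ with two properties. First, $\nu_{ij}=F_{ij}+\mu_i$ is zero if $x_{ij}$ is interior, nonnegative at the lower end of $I$, and nonpositive at the upper end. Second,
$$\mu_i=\mathcal P_{K_i}\big(\mu_i+(S_i-g_i)/\rho_i\big),\tag{8}$$
where the choice of $\rho_i>0$ is immaterial.

For $\omega,\mu\in\mathbb R^2$, define a profile $x(\omega,\mu)$ by
$$x_{ij}=\begin{cases}\mathcal P_I\big((b_{ij}-\omega_i)/\Lambda_{ij}\big),&j\in\mathbb V_i^{\rm iv},\\ \mathcal P_I\big((b_{ij}+c_{ij}x_{k\sigma_i(j)}-\psi_i^{\rm df}V_i-\mu_i)/\Lambda_{ij}\big),&j\in\mathbb V_i^{\rm df}.\end{cases}\tag{9}$$
The second line has a unique solution, since it is the optimality condition of a box-constrained quadratic program with Hessian $A_i^{\rm df}$. Put $w_i=\omega_i-\psi_i^{\rm iv}U_i$. By (6), the NEs are exactly the profiles $x(\omega,\mu)$ that satisfy (8) and
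$$w_i=\epsilon_iS_k+\mu_i.\tag{10}$$

**Lemma 3.** *Under Assumption 1, for any two values of $(\omega,\mu)$ there is $\theta\in[0,1]^n$ such that*
$$\delta w_i=Z_i^{\rm iv}\delta\omega_i,\qquad \delta S_i=-a_i\delta w_i-p_i\delta w_k-d_i\delta\mu_i.\tag{11}$$
*Moreover, $\delta x_{ij}=0$ whenever $\theta_{ij}=0$, and $x(\omega,\mu)$ is globally Lipschitz.*

*Proof.* Apply (1) to each projection in (9). For intruders, $\delta x_{ij}=-\theta_{ij}\delta\omega_i/\Lambda_{ij}$, which gives the first identity and $\delta U_i=-a_i\delta w_i$. For defenders,
$$\delta x_{ij}=\frac{\theta_{ij}}{\Lambda_{ij}}\big(c_{ij}\delta x_{k\sigma_i(j)}-\psi_i^{\rm df}\delta V_i-\delta\mu_i\big).$$
Summing and solving for $\delta V_i$ gives $\delta V_i=-p_i\delta w_k-d_i\delta\mu_i$. All claims follow from these formulas. ∎

The multipliers are now eliminated by inserting (10) into the right-hand side of (8):
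$$\mu_i=\mathcal P_{K_i}\big(w_i-\epsilon_iS_k+(S_i-g_i)/\rho_i\big),\qquad i=1,2,\tag{12}$$
where $S_1$ and $S_2$ are evaluated at $x(\omega,\mu)$. This is an augmented Lagrangian formula [13] with multiplier estimate $w_i-\epsilon_iS_k$.

**Lemma 4.** *Let Assumption 1 hold and $0<\rho_i\le1/(2\epsilon_i)$. Then (12) has a unique solution $\mu^*(\omega)$. Let $x^*(\omega)=x(\omega,\mu^*(\omega))$, mark the corresponding sums by a star, and define*
$$G_i(\omega)=\epsilon_iS_k^*+\mu_i^*-w_i.$$

1. *The maps $\mu^*$, $x^*$, and $G$ are globally Lipschitz. The NEs on the axis are exactly the profiles $x^*(\omega)$ with $G(\omega)=0$.*
2. *Each $G_i$ is nonincreasing in both variables and vanishes on a curve $\omega_i=r_i(\omega_k)$, where $r_i$ is bounded, nonincreasing, and Lipschitz.*

*Proof.* For fixed $\omega$, the right-hand side of (12) is bounded and continuous in $\mu$. Brouwer's theorem therefore gives a solution.

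Compare two solutions, possibly for different $\omega$. By (1),
$$\delta\mu_i=\chi_i(\delta w_i-\epsilon_i\delta S_k+\delta S_i/\rho_i)$$
for some $\chi_i\in[0,1]$. Write $\bar\chi_i=1-\chi_i$. Substitution into (11) yields
$$(1+\chi_id_i/\rho_i)\,\delta S_i-\chi_id_i\epsilon_i\,\delta S_k=-(a_i+\chi_id_i)\,\delta w_i-p_i\,\delta w_k.\tag{13}$$
Let $B$ be the coefficient matrix on the left. Its diagonal entries are at least one. Each off-diagonal entry is nonpositive, with modulus at most half the diagonal entry in its row. Thus $\det B>0$, and $B^{-1}$ is entrywise nonnegative and uniformly bounded. It follows that $\delta S=-M\delta w$ for an entrywise nonnegative, uniformly bounded matrix $M$. This proves uniqueness and the Lipschitz claims. The equation $G=0$ is (10), under which (12) and (8) coincide. Part 1 follows.

Next,
$$\delta G_i=\bar\chi_i(\epsilon_i\delta S_k-\delta w_i)+\chi_i\delta S_i/\rho_i=-N_{ii}\delta w_i-N_{ik}\delta w_k,\tag{14}$$
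where
$$N_{ii}=\bar\chi_i(1+\epsilon_iM_{ki})+\chi_iM_{ii}/\rho_i,\qquad N_{ik}=\bar\chi_i\epsilon_iM_{kk}+\chi_iM_{ik}/\rho_i.$$
Row $i$ of (13) gives $\chi_id_i\le CM_{ii}$ and $M_{ik}\le p_i+d_i\epsilon_iM_{kk}\le Cd_i$. Consequently,
$$\bar\chi_i+\chi_i^2d_i\le CN_{ii},\qquad 0\le N_{ik}\le C(\bar\chi_i+\chi_id_i).$$
Since $\chi_id_i\le\chi_i^2d_i+C\bar\chi_i$, it follows that $N_{ik}\le CN_{ii}$. By (11) and (14), there is a constant $L$ such that
$$\delta\omega_i\ge L\max\{-\delta\omega_k,0\}\quad\Longrightarrow\quad\delta G_i\le0.\tag{15}$$
In particular, $G_i$ is nonincreasing in both variables.

Because $x\in I^n$, the quantities $w_i-\omega_i$, $S_1$, and $S_2$ are bounded. Let $\omega_i$ be large and positive. If $K_i\ne[0,\infty)$, then $\mu_i^*=0$ and $G_i<0$. If $K_i=[0,\infty)$, then $\mu_i^*$ is large, all members of swarm $i$ lie at the lower end of $I$, and $G_i=(S_i^*-g_i)/\rho_i<0$ by (5). Symmetrically, $G_i>0$ for large negative $\omega_i$. Both statements are uniform in $\omega_k$.

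Hence $r_i(\omega_k)=\min\{\omega_i:G_i(\omega)\le0\}$ is well defined and bounded, and $G_i$ vanishes there. Finally, (15) gives $r_i(\omega_k+h)\le r_i(\omega_k)+L\max\{-h,0\}$ for every $h$. Thus $r_i$ is nonincreasing and $L$-Lipschitz. ∎

### B. Exact Uniqueness Conditions

The *evasion condition* is
$$\epsilon_1\epsilon_2\,a_1(\mathbf 1)\,a_2(\mathbf 1)<1.\tag{E}$$
The *luring condition* requires that, for every $\theta\in\{0,1\}^n$ with at least one unit entry in each of the four formations,
$$p_1p_2<(a_1+d_1)(a_2+d_2).\tag{L}$$
For such $\theta$, a vessel is called *free* if $\theta_{ij}=1$ and *pinned* otherwise.

**Remark 2.** Regard $|\mu_i|$ as the price of supply for swarm $i$. A unit increase in this price saves $a_i+d_i$ units of its supply. It also withdraws its intruders, whose pursuers follow and consume $p_k$ units of the opposing supply. Condition (L) states that the resulting loop between the two prices has gain below one.

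**Theorem 1.** *Suppose that Assumption 1 holds.*

1. *If (E) and (L) hold, then every scenario has exactly one NE.*
2. *If (L) fails, or if (E) fails and $m_1^{\rm df},m_2^{\rm df}\ge2$, then some scenario has at least three NEs.*

*Proof.* The argument has three steps.

*Step 1: Sufficiency.* The bounded continuous map $r_1\circ r_2$ has a fixed point, so Lemma 4 gives existence on each axis.

Suppose that there are two distinct NEs on an axis, and take $\theta$ from Lemma 3. Best responses are unique, so both swarms change position between the two NEs. Hence $\theta$ is nonzero on both swarms, and $a_i+d_i>0$.

Put $z_i=\delta\mu_i+\delta S_i$. By (1) and (8) with $\rho_i=1$, there is $\chi_i\in[0,1]$ with $\delta\mu_i=\chi_iz_i$ and $\delta S_i=\bar\chi_iz_i$. Equations (10) and (11) then give
$$\big[\bar\chi_i(1+\epsilon_kp_i)+\chi_i(a_i+d_i)\big]z_i+\big[\bar\chi_k\epsilon_ia_i+\chi_kp_i\big]z_k=0,\qquad i=1,2.\tag{16}$$
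The determinant of this system is affine in each $\chi_i$. Its values at the corners of $[0,1]^2$ are
$$\begin{array}{ll}(1+\epsilon_2p_1)(1+\epsilon_1p_2)-\epsilon_1\epsilon_2a_1a_2,&\chi=(0,0),\\ a_i+d_i+\epsilon_id_ip_k,&\chi_i=1,\ \chi_k=0,\\ (a_1+d_1)(a_2+d_2)-p_1p_2,&\chi=(1,1).\end{array}$$
The first is positive by (E), since $a_i(\theta)\le a_i(\mathbf 1)$. The second is positive since $a_i+d_i>0$.

Multiply the third by $Z_1^{\rm iv}Z_1^{\rm df}Z_2^{\rm iv}Z_2^{\rm df}$ and call the result $Q(\theta)$. By (7), $Q$ is affine in each $\theta_{ij}$, because the two factors of each product involve disjoint sets of vessels. At a vertex of $[0,1]^n$ that vanishes on some formation, $p_1p_2=0$. Together with (L), this shows that $Q\ge0$ at every vertex, with strict inequality at vertices that are nonzero on both swarms. Multilinear interpolation expresses $Q(\theta)$ as a convex combination of vertex values, in which the indicator of the support of $\theta$ has positive weight. Therefore $Q(\theta)>0$.

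Thus (16) forces $z=0$. Then $\delta\mu=\delta S=0$, and (10)–(11) give $\delta\omega=0$, a contradiction.

*Step 2: From one NE to three.* Consider the horizontal axis. If (E) fails, take $\chi=(0,0)$, with all intruders free and all defenders pinned. If (L) fails, take $\chi=(1,1)$ and a violating $\theta$. Step 3 constructs a scenario with an NE at which:

- free vessels are interior, and pinned vessels have $\nu_{ij}\ne0$;
- the supply constraints are slack if $\chi=(0,0)$, and both $\mu_i\ne0$ if $\chi=(1,1)$.

Let $\omega^\circ$ be the corresponding zero of $G$. Near $\omega^\circ$, the projections in (9) and (12) are affine with slopes $\theta$ and $\chi$. By (13) and (14), the matrix $N$ in the two cases is
$$\begin{bmatrix}1&\epsilon_1a_2\\ \epsilon_2a_1&1\end{bmatrix}\qquad\text{or}\qquad\operatorname{diag}\{\rho_1^{-1},\rho_2^{-1}\}\,B^{-1}\begin{bmatrix}a_1+d_1&p_1\\p_2&a_2+d_2\end{bmatrix}.$$
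In both cases, $N_{ii}>0$ and $\det N\le0$. Since $G_i$ is nonincreasing in $\omega_i$ and strictly decreasing near $\omega^\circ$, its zero is unique for $\omega_k$ near $\omega_k^\circ$. Consequently, $r_1\circ r_2$ fixes $\omega_1^\circ$ and is affine nearby, with slope $N_{12}N_{21}/(N_{11}N_{22})\ge1$.

Being bounded and continuous, this map has another fixed point on each side of $\omega_1^\circ$. The coordinate of a free red intruder is nonincreasing in $\omega_1$ and strictly decreasing near $\omega_1^\circ$. The three fixed points therefore give distinct NEs.

*Step 3: Construction of the scenario.* The interval $I$ and the values of $x$, $\mu$, and $\nu$ are prescribed first. The offsets add an arbitrary zero-sum vector to $(b_{ij})$ within each formation. It is therefore enough to satisfy $F_{ij}+\mu_i=\nu_{ij}$ on average over each formation.

The average over the intruders of swarm $k$ is satisfied by solving it for $T_i$. After this substitution, let $\bar\nu_i$ be the average of $F_{ij}+\mu_i$ over the defenders of swarm $i$. It is affine in $x$, $\mu$, and the intruders' $\nu$, and it does not involve the defenders of swarm $k$. If swarm $i$ has no pinned defender, the remaining requirement is $\bar\nu_i=0$. It is $\bar\nu_i>0$ if its pinned defenders all lie at the lower end, and $\bar\nu_i<0$ if they all lie at the upper end. There is no requirement if they occupy both ends.

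When (E) fails and $m_i^{\rm df}\ge2$, take $I=[-1,1]$, $\mu=0$, $g_1>m_1$, and $g_2<-m_2$. Place the intruders at $0$, and divide each defensive formation between the two ends. This completes that case.

Now let (L) fail. First place all intruders of swarm $i$ at $u_i$, with $\nu_{ij}=0$, and all its defenders at $v_i$. Let $\bar l_k$ be the average of $l_{kj1}$ over the intruders of swarm $k$, and put $\alpha_k=m_i\epsilon_k/\bar l_k$. The inequality $\mathbf 1^\top A_k^{\rm iv}\mathbf 1>0$ gives $\alpha_k\in(0,1)$. From (6),
$$T_i=(1-\alpha_k)u_k+\alpha_k\frac{S_i}{m_i}+\frac{\mu_k}{\bar l_k},\qquad \bar\nu_i=\bar c_i(v_i-u_k)+\bar c_i'(v_i-T_i)+\mu_i,$$
where $\bar c_i$ and $\bar c_i'$ are the defender averages of $c_{ij}$ and $l_{ij1}/2+l_{ij5}$. In particular, $\bar\nu_i$ has a positive slope in $v_i$. There are two cases.

- *No defender is pinned.* Take $I=[-1,1]$, $(u_1,u_2)=(1,-1)$, and $\mu=0$. For $v_i=\pm1$, one has $|T_i|<1$, so $\bar\nu_i$ has the sign of $v_i$. Choose the interior $v_i$ at which $\bar\nu_i=0$.
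- *Some defender is pinned.* After reflecting the axis and exchanging the swarms if necessary, assume that it is red. Take $u_1=u_2=v_1=0$ and $\mu=(1,-1)$. Then $\bar\nu_1>0$, while $\bar\nu_2$ is negative at $v_2=0$ and vanishes at some $v^\circ>0$. If no blue defender is pinned, take $v_2=v^\circ$ and $I=[0,2v^\circ]$. Otherwise, take $v_2=v^\circ/2$ and $I=[0,v^\circ/2]$.

Finally, move the free vessels that lie on the boundary slightly inward, and give the pinned intruders small nonzero $\nu_{ij}$ of the required signs. In the first case, also take small multipliers $\mu_1>0>\mu_2$. For each swarm without pinned defenders, readjust $v_i$ to restore $\bar\nu_i=0$. All strict inequalities persist for sufficiently small changes. Setting $g_i=S_i$ completes the construction, and (5) holds because each swarm has an interior vessel. ∎

**Corollary 1.** *Let Assumption 1 hold, and let all members of each formation have the same weights. Write $l_i$ for the weight $l_{ij1}$ of the intruders of swarm $i$.*

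1. *If $\sigma_1$ and $\sigma_2$ are injective, then (L) holds. Every scenario then has a unique NE if*
$$m_1^{\rm iv}m_2^{\rm iv}\epsilon_1\epsilon_2<(l_1-m_2\epsilon_1)(l_2-m_1\epsilon_2),\tag{17}$$
*and (17) is necessary for this when $m_1^{\rm df},m_2^{\rm df}\ge2$.*
2. *If either assignment is not injective, then (L) fails whenever the pursuit weights of both swarms are sufficiently large, with all other weights fixed.*

*Proof.* With equal weights, $a_i(\mathbf 1)=m_i^{\rm iv}/(l_i-m_k\epsilon_i)$, so (E) is (17). For a defender, $\Lambda_{ij}Z_i^{\rm df}\ge\Lambda_{ij}-f_i^{\rm df}>c_{ij}$. If $\sigma_i$ is injective, (7) therefore gives $p_i\le a_k$. Since $d_i>0$ for the patterns in (L), Part 1 follows.

For Part 2, suppose that two red defenders share a target. Let the free vessels be these two defenders, their target, one blue defender, and its target. As the pursuit weights tend to infinity, $c_{ij}/\Lambda_{ij}\to1$ and $Z_i^{\rm df}\to1$. Hence $d_i\to0$, $p_1\to2a_2$, and $p_2\to a_1$, so (L) fails. ∎

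**Remark 3.** Condition (17) contains no defensive, formation, or heading weight. In contrast, the position LMI of [1] always fails for a sufficiently large pursuit weight. In the principal minor of a defender and its target, the diagonal product grows linearly in that weight, whereas the off-diagonal product grows quadratically.

## V. Distributed Robust Control Strategy

Neither (E) nor (L) is assumed in this section.

### A. Strategy Design

One intruder of each swarm, indexed by $j=1$, acts as the flagship. It senses the centroid of the opposing swarm, whose size is known. Each defender senses the position and heading of its assigned intruder. Each vessel knows its own coefficients in (6) and the constants $\epsilon_i$, $\psi_i^s$, $g_i$, and $m_i$ of its swarm. The following equations are implemented separately on each axis, with $x_{ij}$ now denoting the physical coordinate.

Each vessel generates a command $y_{ij}$. The flagship holds the states $\omega_i$, $s_i$, and $\ell_i$. Define $o_{ij}\in\mathbb R^4$ as $\operatorname{col}\{\omega_i,y_{i1},s_i,0\}$ for the flagship, $\operatorname{col}\{0,y_{ij},0,0\}$ for the other intruders, and $\operatorname{col}\{0,0,0,y_{ij}\}$ for defenders. The sum $\sum_jo_{ij}$ is estimated by dynamic average consensus [14]:
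$$\begin{aligned}\xi_{ij}&=\operatorname{col}\{\hat\omega_{ij},\hat U_{ij},\hat s_{ij},\hat V_{ij}\}=m_io_{ij}-\sum_{l\in\mathcal N_{ij}}(z_{ij}-z_{il}),\\ \dot z_{ij}&=\kappa_i\sum_{l\in\mathcal N_{ij}}(\xi_{ij}-\xi_{il}).\end{aligned}\tag{18}$$
Following (12), the supply multiplier is estimated by
$$\hat\lambda_{ij}=\hat\omega_{ij}-\psi_i^{\rm iv}\hat U_{ij}-\epsilon_i\hat s_{ij},\qquad\hat\mu_{ij}=\mathcal P_{K_i}\big(\hat\lambda_{ij}+(\hat U_{ij}+\hat V_{ij}-g_i)/\rho_i\big).\tag{19}$$
The commands of intruders and defenders are, respectively,
$$\begin{aligned}y_{ij}&=\mathcal P_I\big((b_{ij}-\hat\omega_{ij})/\Lambda_{ij}\big),\\ \dot y_{ij}&=\mathcal P_I\Big(y_{ij}-\beta_i\big(\Lambda_{ij}y_{ij}+\psi_i^{\rm df}\hat V_{ij}-c_{ij}x_{k\sigma_i(j)}-b_{ij}+\hat\mu_{ij}\big)\Big)-y_{ij}.\end{aligned}\tag{20}$$
There is no algebraic loop, since $\hat\omega_{ij}$ does not depend on the commands. The flagship updates
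$$\dot s_i=\sum_{l\in\mathbb V_k}x_{kl}-s_i,\qquad\dot\omega_i=\frac{\hat\mu_{i1}-\hat\lambda_{i1}}{\ell_i},\qquad\dot\ell_i=|\dot\omega_i|,\qquad\ell_i(0)>0.\tag{21}$$
Thus the gain $1/\ell_i$ decreases with the distance traveled by $\omega_i$, in the spirit of adaptive low-gain integral control [15].

Finally, each command passes through the filter
$$\dot\vartheta_{ij}=y_{ij}-\vartheta_{ij},\qquad\dot\eta_{ij}=\vartheta_{ij}-\eta_{ij}.\tag{22}$$
The heading uses the same filter, with command $\tilde\phi_{ij}$ for an intruder and $\phi_{k\sigma_i(j)}+\pi$ for a defender. The three filter outputs form the reference in (3). Its first two derivatives are available from (22).

### B. Convergence Analysis

Define
$$\hbar_i=\lambda_{\min}(A_i^{\rm df}),\qquad\Gamma_i=\|A_i^{\rm df}\|+|\psi_i^{\rm df}|+m_i(\epsilon_i+1/\rho_i).$$

**Theorem 2.** *Suppose that Assumption 1 holds and that both swarm graphs are undirected and connected. Let $\gamma>0$, and let each swarm select gains satisfying*
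$$0<\rho_i\le\min\Big\{\frac1{2\epsilon_i},\frac{\hbar_i}{2m_i\epsilon_i^2}\Big\},\qquad0<\beta_i\le\frac{\hbar_i}{12m_i\Gamma_i^2},\qquad\kappa_i\ge\frac{m_i^2+2m_i\Gamma_i^2/\hbar_i^2}{\lambda_2(\mathcal L_i)^2}.\tag{23}$$
*Then, for every scenario and every initial condition with $\ell_i(0)>0$, each maximal Filippov solution of (2), (3), and (18)–(22) exists for all $t\ge0$. The positions and headings converge to an NE, and $\int_0^\infty\|\dot q_{ij}\|\,dt<\infty$ for every USV. The gains $1/\ell_i$ have positive limits.*

*Proof.* By Lemma 1, the tracking errors and adaptive estimates are bounded. Given these errors, equations (18)–(22) have linear growth because $\ell_i\ge\ell_i(0)$. Hence there is no finite escape time.

Fix an axis and put $\ell=\ell_1+\ell_2$. Call a signal $h$ *dominated* if
$$\int_0^t\|h\|\le C\ell(t)\quad\text{for all }t\ge0.$$
Integrable signals and $\dot\omega$ are dominated. So is the state of a stable linear system with a dominated input. Below, starred quantities are evaluated at $\omega(t)$. Their time derivatives are dominated by Lemma 4.

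*Step 1: Estimates and intruders.* Stack one component of (18) over swarm $i$, and let $\tilde\xi=\xi-\mathbf 1\mathbf 1^\top o$. Then
$$\mathbf 1^\top\tilde\xi=0,\qquad\dot{\tilde\xi}=-\kappa_i\mathcal L_i^2\tilde\xi+(m_iI_{m_i}-\mathbf 1\mathbf 1^\top)\dot o.\tag{24}$$
If $\dot o$ is dominated, then so are $\tilde\xi$ and $\dot{\tilde\xi}$. For the first component, this shows that $\hat\omega_{ij}-\omega_i$ and $\dot{\hat\omega}_{ij}$ are dominated. By (20), the same holds for $y_{ij}-x_{ij}^*$ and $\dot y_{ij}$ for every intruder. The second component then shows that $\hat U_{ij}-U_i^*$ is dominated. By (22) and Lemma 1, the intruder errors $\vartheta_{ij}-x_{ij}^*$, $\eta_{ij}-x_{ij}^*$, and $x_{ij}-x_{ij}^*$ are dominated.

*Step 2: Defenders.* Let $\tilde y_i$, $\tilde\vartheta_i$, and $\tilde\eta_i$ stack the deviations of $y_{ij}$, $\vartheta_{ij}$, and $\eta_{ij}$ from $x_{ij}^*$ over the defenders. Put $\tilde s_i=s_i-S_k^*$. Let $\zeta_i$ stack the errors $\tilde\xi$ of the last two components of (18). Collect these five quantities in $Y_i$. The index $i$ is omitted where no confusion arises.

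In the defender equation, replace $\hat\omega_{ij}$, $\hat U_{ij}$, and $x_{k\sigma_i(j)}$ by $\omega_i$, $U_i^*$, and $x^*_{k\sigma_i(j)}$. Call the resulting stacked right-hand side $f$. By Step 1, the signals $\dot y-f$ and $\dot{\tilde y}-f$ are dominated. Similarly, $\dot s-f_0$ and $\dot{\tilde s}-f_0$ are dominated, where $f_0=\mathbf 1^\top\tilde\eta_k-\tilde s$.

Equation (9) gives $x_{ij}^*=\mathcal P_I\big(x_{ij}^*-\beta(F_{ij}(x^*)+\mu_i^*)\big)$ for defenders. Nonexpansiveness, together with (1) applied to (12) and (19), yields
$$\|\tilde y+f\|\le\|\tilde y-\beta\tilde F\|,\qquad\tilde F=A^{\rm df}\tilde y+\chi\big(\mathbf 1^\top\tilde y/\rho-\epsilon\tilde s\big)\mathbf 1+R.$$
Here $\chi\in[0,1]$ is the slope obtained with $\zeta=0$, and the consensus errors contribute
$$\|R\|\le(|\psi^{\rm df}|+\epsilon+1/\rho)\|\zeta\|\le\Gamma\|\zeta\|.$$
Completing the square in $\mathbf 1^\top\tilde y$ and using the definition of $\Gamma$ give
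$$\tilde y^\top\tilde F\ge\hbar\|\tilde y\|^2-\frac{\rho\epsilon^2}4\tilde s^2-\Gamma\|\tilde y\|\|\zeta\|,\qquad\|\tilde F\|^2\le3\Gamma^2\big(\|\tilde y\|^2+\tilde s^2+\|\zeta\|^2\big).$$
Moreover,
$$2\tilde y^\top f\le-2\beta\tilde y^\top\tilde F+\beta^2\|\tilde F\|^2-\|f\|^2,\qquad 2\Gamma\|\tilde y\|\|\zeta\|\le\frac\hbar2\|\tilde y\|^2+\frac{2\Gamma^2}{\hbar}\|\zeta\|^2.$$
With (23) and $\hbar\le\Gamma$, these inequalities imply
$$\frac{2m}{\beta\hbar}\tilde y^\top f\le-m\|\tilde y\|^2+\frac12\tilde s^2+\frac{3m\Gamma^2}{\hbar^2}\|\zeta\|^2-\|f\|^2.\tag{25}$$

Up to terms bounded by $\|Y_i\|$ times a dominated signal, (21), (24), and (22) give
$$\begin{aligned}\tfrac d{dt}\tilde s^2&\le(\mathbf 1^\top\tilde\eta_k)^2-\tilde s^2-f_0^2,\\ \tfrac d{dt}\|\zeta\|^2&\le\big(m^2-2\kappa\lambda_2(\mathcal L)^2\big)\|\zeta\|^2+f_0^2+\|f\|^2,\\ \tfrac d{dt}\|\tilde\vartheta\|^2&\le\|\tilde y\|^2-\|\tilde\vartheta\|^2,\\ \tfrac d{dt}\|\tilde\eta\|^2&\le\|\tilde\vartheta\|^2-\|\tilde\eta\|^2.\end{aligned}\tag{26}$$
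Let $Y=\operatorname{col}\{Y_1,Y_2\}$ and
$$W=\sum_{i=1}^2\Big(\frac{m_i}{\beta_i\hbar_i}\|\tilde y_i\|^2+\tilde s_i^2+\|\zeta_i\|^2+\big(m_i-\tfrac13\big)\|\tilde\vartheta_i\|^2+\big(m_i-\tfrac23\big)\|\tilde\eta_i\|^2\Big).$$
The only term coupling the swarms satisfies $(\mathbf 1^\top\tilde\eta_i)^2\le(m_i-1)\|\tilde\eta_i\|^2$. Combining (23), (25), and (26) therefore gives
$$\dot W\le-\tfrac13\|Y\|^2+\|Y\|h$$
for a nonnegative dominated signal $h$. Hence $\frac d{dt}\sqrt W\le-C^{-1}\sqrt W+Ch$ almost everywhere, and $Y$ is dominated. Comparing (19) with (12) now shows that
$$\dot\omega_i=\frac{G_i(\omega)+h_i}{\ell_i}\tag{27}$$
for dominated signals $h_1$ and $h_2$.

*Step 3: Finite length.* Suppose that $\ell(t)\to\infty$. Decompose $\dot\omega_i=\upsilon_i+\varsigma_i$ as follows. If $\ell_i$ is bounded, take $\upsilon_i=0$ and $\varsigma_i=\dot\omega_i$, which is integrable. If $\ell_i\to\infty$, take $\upsilon_i=G_i/\ell_i$ and $\varsigma_i=h_i/\ell_i$. In the latter case, for every fixed $t_0\le t$,
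$$\int_0^t|\varsigma_i|\le\int_0^{t_0}|\varsigma_i|+\frac{C\ell(t)}{\ell_i(t_0)}.$$
In both cases, $\int_0^t|\varsigma_i|=o(\ell(t))$. Lemma 4 verifies the sign condition of Lemma 2, so
$$\ell(t)-\ell(0)=\int_0^t\|\dot\omega\|_1\le C+o(\ell(t)).$$
This is a contradiction. Thus $\ell$ is bounded, and every dominated signal is integrable.

It follows that $\omega$ converges to some $\omega^\infty$ and that $1/\ell_i$ has a positive limit. By (27), $G_i(\omega)=\ell_i\dot\omega_i-h_i$ is integrable, so $G(\omega^\infty)=0$. Steps 1 and 2 and Lemma 1 show that both $x_{ij}-x_{ij}^*(\omega)$ and
$$\dot x_{ij}=(\vartheta_{ij}-\eta_{ij})+(\dot x_{ij}-\dot\eta_{ij})$$
are integrable. Hence $x$ has finite length and converges to $x^*(\omega^\infty)$, which is an NE on this axis by Lemma 4.

For an intruder, the heading command is constant. By (22) and Lemma 1, its heading error and the derivative of that error are integrable. A defender's heading command then differs from its NE value by an integrable signal, and the same argument applies. ∎

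**Remark 4.** The conditions (23) involve only the weights and graph of the swarm concerned. The remaining separation of time scales depends on both swarms, but (21) attains it automatically. No isolation of the NEs is required. As in [1], the constraints are guaranteed only in the limit. The theorem gives no convergence rate and does not identify which NE is reached.

## VI. Numerical Examples

Both examples are computed exactly. Each swarm has one intruder and two defenders, and the two swarms use the same weights. The offsets are zero, and the formation and heading weights are arbitrary positive numbers. In a mirror-symmetric profile, the red intruder lies at $u$, both red defenders lie at $v$, and the blue vessels lie at $-u$ and $-v$.

**Example 1 (supply lines create equilibria).** On the horizontal axis, let $I=[-1,1]$, $T_2=-T_1=1$, and $g_2=-g_1=1/2$. In units of $1000$, these are the battlefield, command centers, and total supply allowances of [1]. For intruders, take $l_{ij1}=1.1$ and $\epsilon_i=0.2$. For defenders, take $(l_{ij1},l_{ij2},l_{ij5})=(2,15,3)$. The red gradients are
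$$F^{\rm iv}=0.3u-0.4v-1.1,\qquad F^{\rm df}=16u+20v+4.$$
The KKT conditions hold, with $\mu_2=-\mu_1$, at the following three profiles.

| $u$ | $v$ | $\mu_1$ | Outcome |
|---|---|---|---|
| $1$ | $-1$ | $0$ | Both intruders reach their targets, with supply to spare. |
| $0$ | $-1/4$ | $1$ | Both intruders stop halfway. |
| $-1$ | $1/4$ | $7$ | Both intruders stay home, and the defenders use all supply. |

The left-hand side of (E) is $0.16$. Step 1 of Theorem 1 with $\chi=0$ shows that the first profile is the only NE when the supply constraints are removed. Constraints that are slack at this NE therefore create further NEs.

**Example 2 (standard dynamics are unstable).** On the vertical axis, let $I=[-1,1]$ and $T_1=T_2=0$. For intruders, take $l_{ij1}=19$ and $\epsilon_i=6$. For defenders, take $(l_{ij1},l_{ij2},l_{ij5})=(2,1,1)$. At an NE with intruder coordinates $u_1,u_2$, the defenders of swarm $i$ lie at $u_k/2$, and $u_i=\mathcal P_I(-6(u_1+u_2))$. Thus the origin is the only NE on this axis.

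On the invariant mirror-symmetric subspace, the Jacobian of $F$ is
$$\begin{bmatrix}-5&-12\\2&4\end{bmatrix},$$
with eigenvalues $(-1\pm\mathrm i\sqrt{15})/2$. Hence the origin is unstable for gradient play.

With exact gradients, the auxiliary system of [1] reduces near this NE to $\ddot\eta+\alpha\dot\eta+\frac23F(\eta)=0$. It is unstable for every damping gain $\alpha>0$, because two characteristic roots with real sum and nonpositive real parts have a product with nonnegative real part. The best-response dynamics are locally $\dot u=5u+12v$ and $\dot v=-u/2-v$, which have positive trace and are also unstable.

Assumption 1 holds in both examples, so the strategy of Theorem 2 converges to an NE in each.

## VII. Conclusion

This paper analyzed the confrontation game of [1] under strict convexity of each swarm's own problem and common evasion and formation weights within each formation. Mutual evasion and luring were shown to be the only sources of multiple equilibria, with an exact criterion when each swarm has at least two defenders. The same planar reduction gave a distributed robust strategy that reaches an NE with finite travel, using sensing in place of inter-swarm communication. The case of unequal evasion or formation weights within a formation remains open.
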